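# How Many Shifts Are Needed to Separate Convolutive Mixtures by Decorrelation?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decorrelation methods for blind source separation make the cross-correlations of the outputs vanish on a finite window of shifts $|n|\le N$. For instantaneous mixtures of generic sources, $N=1$ is enough for any number $d$ of sources. We ask whether convolutive mixtures also admit a window independent of $d$. The sources are real, stationary and mutually uncorrelated, and correlations are exact. If the nonsingular $d\times d$ filter from sources to outputs has two taps, then $N=3$ suffices for generic sources and every $d$. With three taps, no fixed window suffices. Suppose that the autocorrelations are drawn independently from a law whose finite-dimensional marginals have densities. Then, as $d\to\infty$, there is almost surely a three-tap filter whose outputs are uncorrelated on the window, although all but $o(d)$ of them take less than half of their power from any one source. For a specific model with independent uniform autocorrelation coefficients and any fixed filter length of at least three, we show that, with probability tending to one, the shortest sufficient window lies between $\frac14\sqrt{\log d/\log\log d}$ and $C\log d$. The false solutions are constructed from real algebraic curves.

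## 1 Introduction

A listener in a crowded room can follow one voice despite the echoes of all the others. A decorrelation algorithm imitates this ability by filtering the recorded mixtures until they no longer correlate with one another. It can test only finitely many time shifts, and the user must decide how many. We study whether this choice has to depend on the size of the crowd.

### 1.1 A Brief Review

For instantaneous mixtures, the shifts $0$ and $1$ identify any number of generic sources [2, 18]. The sensitivity of the associated joint diagonalization problem is studied in [1]. Generic uniqueness with more sources than sensors is treated in [5], and the effect of additional shifts on local identifiability in [17]. These works concern instantaneous mixing.

For convolutive mixtures, decorrelation was developed in [16, 19, 20], where two-channel identifiability and false solutions are discussed. Hua and Tugnait [13] and Hua, An and Xiang [12] proved identifiability for any number of sources when the channel is irreducible and the source spectra are distinct. These conditions concern entire spectra.

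Hou [11] works with a finite set of shifts. For two sources and a source-to-output filter of length $\tau$, he asks that a Kronecker system built from $2\tau^2$ shifts be invertible. That system has repeated columns when $\tau\ge2$ (Remark 3.3). Once they are removed, the same argument for $d$ sources requires $(2\tau-1)d$ shifts.

A count of equations suggests that far fewer shifts are needed. The window $|n|\le N$ imposes $(2N+1)d(d-1)/2$ equations on $\tau d^2$ unknowns. Thus a window of a few filter lengths overdetermines the problem for every $d$. We know of no earlier result that decides whether such a window suffices.

### 1.2 Summary of the Main Contributions

We show that the count gives the right prediction for two taps and the wrong one for three. For random sources with a density, any fixed window admits false three-tap solutions once $d$ is large, however much the equations outnumber the unknowns. These solutions exist on open sets of source autocorrelations, and their first tap is an orthogonal matrix. They satisfy the decay and determinant constraints of [11].

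We also show that the required window grows slowly. An incoherence condition, which our random model satisfies with $O(\log d)$ shifts, gives exact recovery and a stability bound independent of $d$. Hence, in that model, the shortest window is $(\log d)^{\Theta(1)}$. We do not determine the exponent, which lies between $1/2$ and $1$. The lower bound is asymptotic, and its proof requires far more sources than occur in practice.

The residue identity behind Lemma 4.2 is of the Szegő kernel type found in Fay [6] and Ball and Vinnikov [3]. Its use here was suggested by Krichever's construction of orthogonal coordinate systems [15]. The real square root in its proof is a classical device; compare [8, 9]. Interference alignment [4] suggested that generic diagonal data can defeat an equation count. Our contribution on this side is to pass a suitable real curve through an open set of prescribed autocorrelations, with explicit bounds, and to turn it into a filter.

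### 1.3 Organization of the Paper

Section 2 sets up the problem and states the main theorem. Section 3 proves the recovery results. Section 4 constructs a family of orthogonal matrices from algebraic curves. Section 5 uses them to build false solutions.

## 2 Decorrelation on a Finite Window

### 2.1 Problem Setting

Let $s_1,\dots,s_d$, with $d\ge2$, be real, centered, wide-sense stationary signals that are mutually uncorrelated at all shifts. Put
$$c_k(n)=\mathbb E[s_k(t)s_k(t-n)]=c_k(-n).$$
If $A$ is the mixing filter and $B$ the demixing filter, the outputs are $v=Ps$ with $P=BA$. We say that $P$ has $\tau=L+1$ taps if
$$P(z)=\sum_{a=0}^{L}P_az^a,\qquad v(t)=\sum_{a=0}^LP_as(t-a),$$
where the $P_a$ are real $d\times d$ matrices, some of which may vanish. Write
$$r_{ij}(n)=\mathbb E[v_i(t)v_j(t-n)].$$

The filter *decorrelates on the window $N$* if $r_{ij}(n)=0$ for all $i\ne j$ and $|n|\le N$. It is *separating* if it is a permutation matrix times a diagonal matrix of nonzero filters. An output is *mixed* if its variance is positive and every source contributes less than half of that variance.

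Let $N_\tau(d)$ be the least $N$ such that every $\tau$-tap filter with $\det P\not\equiv0$ that decorrelates on the window $N$ is separating. It depends on the sources and may be infinite.

### 2.2 Assumptions on the Sources

**Assumption 2.1 (Density).** *The sequences $c_1,c_2,\dots$ are independent and identically distributed autocorrelation sequences. For every $m$, the vector $(c_k(0),\dots,c_k(m))$ has a density.*

For quantitative bounds we use the following special case.

**Assumption 2.2 (Box).** *The numbers $c_k(m)$, $k\ge1$, $m\ge0$, are independent. Each $c_k(0)$ is uniform on $[2,3]$, and $c_k(m)$ is uniform on $[-\sigma_m,\sigma_m]$ for $m\ge1$. Here $\sigma_m>0$, $\sum_{m\ge1}\sigma_m\le\frac12$, and $\beta\le\sigma_{m+1}/\sigma_m\le1$ for a fixed $\beta>0$.*

For example, one may take $\sigma_m=2^{-m-1}$ or $\sigma_m=1/(4m^2)$. Under Assumption Box, every spectral density $\sum_n c_k(n)e^{in\omega}$ takes values in $[1,4]$.

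### 2.3 The Main Theorem

**Theorem 2.3.**

(a) *Under Assumption Density, almost surely $N_2(d)\le3$ for every $d$.*

(b) *Suppose Assumption Density holds, and fix $N$. Almost surely there are three-tap filters $P^{(d)}$, each with an orthogonal first tap, that decorrelate the first $d$ sources on the window $N$ and have $d-o(d)$ mixed outputs. In particular, $N_3(d)\to\infty$.*

(c) *Suppose Assumption Box holds, and fix $\tau\ge3$. There is $C=C(\tau,\beta)$ such that, with probability tending to one as $d\to\infty$,*
$$\frac14\sqrt{\frac{\log d}{\log\log d}}\ \le\ N_\tau(d)\ \le\ C\log d .$$

Part (a) and the upper bound in (c) are proved in Section 3. The remaining statements are proved in Section 5.

## 3 Recovery from a Short Window

### 3.1 Exact Recovery: the Two-Tap Case

Define
$$\delta_k=\big(c_k(n+1)-c_k(n-1)\big)_{n=1,2},\qquad u_k=\big(c_k(n)\big)_{n=0}^3,\qquad u_k^+=\big(c_k(n+1)+c_k(n-1)\big)_{n=0}^3 .$$

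**Theorem 3.1.** *Suppose that for all $k\ne l$ the vectors $\delta_k,\delta_l$ are linearly independent, and so are $u_k,u_k^+,u_l,u_l^+$. Then $N_2(d)\le3$.*

*Proof.* Let $P=P_0+zP_1$ decorrelate on the window $3$, with $\det P\not\equiv0$. With $C_n=\operatorname{diag}(c_k(n))$, the output covariance at shift $n$ is
$$P_0C_nP_0^T+P_1C_nP_1^T+P_0C_{n+1}P_1^T+P_1C_{n-1}P_0^T .$$
It is diagonal, hence symmetric. Therefore $P_0\Delta_nP_1^T=P_1\Delta_nP_0^T$ for $n=1,2$, where $\Delta_n=C_{n+1}-C_{n-1}$.

Choose a real $z_0$ with $G=P(z_0)$ invertible. The last identity remains true with $G$ in place of $P_0$. So $Y=G^{-1}P_1$ satisfies $\Delta_nY^T=Y\Delta_n$, that is, $Y_{lk}\delta_k=Y_{kl}\delta_l$. Thus $Y$ is diagonal, and
$$P(z)=G\,\big(I+(z-z_0)Y\big)=G\operatorname{diag}(a_k+b_kz),\qquad (a_k,b_k)\ne(0,0).$$

The filtered source $a_ks_k(t)+b_ks_k(t-1)$ has autocorrelation vector
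$$(a_k^2+b_k^2)u_k+a_kb_ku_k^+$$
at shifts $0,\dots,3$. These vectors are pairwise linearly independent. In particular they are nonzero, so the filtered sources have positive variance.

Let $\tilde C_n$ be the diagonal covariance matrices of the filtered sources. Then $G\tilde C_n\tilde C_0^{-1}G^{-1}$ is diagonal for $0\le n\le3$. If $G_{ik}$ and $G_{il}$ were both nonzero, the $k$th and $l$th diagonal entries of $\tilde C_n\tilde C_0^{-1}$ would agree for all these $n$. This is impossible for $k\neq l$. Hence each row of $G$ has one nonzero entry, and $P$ is separating. $\square$

Both hypotheses say that a determinant does not vanish. The first determinant is clearly a nonzero polynomial in the autocorrelations. For the second, take
$$c_k(n)=\cos n\omega_1+\cos n\omega_2,\qquad c_l(n)=\cos n\omega_3+\cos n\omega_4,$$
with four distinct frequencies in $(0,\pi)$. The four vectors then span the same space as the independent vectors $(\cos n\omega_j)_{n=0}^3$. This proves Theorem 2.3(a).

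### 3.2 Stability Analysis: Filters of Any Length

Let $S_k=(c_k(a-b))_{a,b=0}^L$. Given a finite set $\mathcal I$ of shifts and weights $w_n\ge0$, define matrices of order $2L+1$ by
$$G_{kl}(m,m')=\sum_{n\in\mathcal I}w_n\,c_k(n-m)\,c_l(n-m'),\qquad |m|,|m'|\le L .$$

**Assumption 3.2 (Cincoherent).** *We have $I\preceq S_k\preceq\kappa I$ and $G_{kk}\succeq I$ for all $k$. With $\gamma=16^{-L}\kappa^{-2}$, every entry of $G_{kl}$, $k\ne l$, has absolute value at most $\gamma/(4\tau^2)$.*

**Remark 3.3.** In [11, Assumption 3.1], the column of source $k$ indexed by $(k_1,k_2)$ has entries $c_k(n+k_2-k_1)$. The matrix there has rank at most $2(2\tau-1)$, so it is singular for $\tau\ge2$. The natural repair asks that the $(2\tau-1)d$ distinct columns be linearly independent. Assumption Cincoherent only compares two sources at a time, and it can hold with far fewer rows than columns.

Let $p_{ik}\in\mathbb R^\tau$ be the filter from source $k$ to output $i$. Scale each output to unit variance. Then $a_{ik}=p_{ik}^TS_kp_{ik}$ is the share of source $k$ in output $i$, and $\sum_ka_{ik}=1$. Put
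$$\mathcal E=\sum_i\sum_{k\ne l}a_{ik}a_{il},\qquad \Omega=\sum_k\sum_{i\ne j}a_{ik}a_{jk},$$
$$F_0=\sum_{i\ne j}r_{ij}(0)^2,\qquad F_w=\sum_{i\ne j}\sum_{n\in\mathcal I}w_n\,r_{ij}(n)^2 .$$
All sums over unequal indices run over ordered pairs. The filter is separating exactly when $\mathcal E=\Omega=0$.

**Theorem 3.4.** *Under Assumption Cincoherent, every $\tau$-tap filter with unit-variance outputs satisfies*
$$\mathcal E\le\Omega\le\frac2\gamma F_w+\frac12F_0 .$$

*Proof.* We have $\mathcal E=d-\sum_{i,k}a_{ik}^2$. By the Cauchy–Schwarz inequality,
$$\Omega=\sum_k\Big(\sum_ia_{ik}\Big)^2-\sum_{i,k}a_{ik}^2\ \ge\ \mathcal E .$$
Define $f_{ijk}(m)=\sum_{a-b=m}p_{ik}(a)p_{jk}(b)$. Then
$$r_{ij}(n)=\sum_{k,m}f_{ijk}(m)c_k(n-m),\qquad F_w=\sum_{k,l}\sum_{i\ne j}f_{ijk}^TG_{kl}f_{ijl}.\tag{1}$$

First consider the terms with $k=l$. The Mahler measure $\mathsf M$ of a polynomial is multiplicative and invariant under reversal of the coefficients. It satisfies $2^{-\deg p}\|p\|_1\le\mathsf M(p)\le\|p\|_2$. Hence
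$$\|f_{ijk}\|_2^2\ge16^{-L}\|p_{ik}\|_2^2\|p_{jk}\|_2^2\ge\gamma\,a_{ik}a_{jk}.$$
These terms therefore contribute at least $\gamma\Omega$ to (1).

For $k\ne l$, put $\Phi_{kl}=\sum_ip_{ik}p_{il}^T$. Summing over all $i,j$, including $i=j$, gives
$$\sum_{i,j}f_{ijk}(m)f_{ijl}(m')=\sum_{a-b=m}\ \sum_{a'-b'=m'}\Phi_{kl}(a,a')\,\Phi_{kl}(b,b').$$
The absolute values of these numbers, summed over $m,m'$, total at most $\tau^2\|\Phi_{kl}\|_F^2$. For the terms with $i=j$, we have $\|f_{iik}\|_1\|f_{iil}\|_1\le\tau^2a_{ik}a_{il}$. So the terms of (1) with $k\ne l$ contribute, in absolute value, at most
$$\frac\gamma4\Big(\sum_{k\ne l}\|\Phi_{kl}\|_F^2+\mathcal E\Big).\tag{2}$$

Let $\xi_i\in\mathbb R^{\tau d}$ have blocks $\xi_{ik}=S_k^{1/2}p_{ik}$, and let $\Pi=\sum_i\xi_i\xi_i^T$. Since $\xi_i^T\xi_j=r_{ij}(0)$, we have $\|\Pi\|_F^2=d+F_0$. The blocks of $\Pi$ satisfy
$$\|\Pi_{kk}\|_F^2=\sum_{i,j}(\xi_{ik}^T\xi_{jk})^2\ge\sum_ia_{ik}^2,\qquad \Phi_{kl}=S_k^{-1/2}\Pi_{kl}S_l^{-1/2}.$$
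Consequently $\sum_{k\ne l}\|\Phi_{kl}\|_F^2\le\mathcal E+F_0$. Combining this with (2), we obtain
$$F_w\ge\gamma\Omega-\frac\gamma4(2\mathcal E+F_0)\ge\frac\gamma2\Omega-\frac\gamma4F_0 .\qquad\square$$

**Corollary 3.5.** *Under Assumption Box, $N_\tau(d)\le C(\tau,\beta)\log d$ with probability at least $1-1/d$.*

*Proof.* The bounds on the spectra allow $\kappa=4$. Take the shifts $n_j=(2L+1)j$, $1\le j\le J$, with weights $w_{n_j}=6/(J\sigma_{n_j+L}^2)$. The ranges $[n_j-L,n_j+L]$ are disjoint and consist of positive integers. So each $G_{kl}(m,m')$ is an average of $J$ independent variables bounded by $6\beta^{-4L}$. Its mean is at least $2$ if $(k,m)=(l,m')$, and is zero otherwise.

Take $J=\lceil C'\log d\rceil$ with $C'=C'(\tau,\beta)$ large. By Hoeffding's inequality [10] and a union bound, all entries lie within $\gamma/(4\tau^2)$ of their means with probability at least $1-1/d$. On this event $G_{kk}\succeq I$, and Assumption Cincoherent holds.

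If $\det P\not\equiv0$, all outputs have positive variance and can be normalized. Theorem 3.4 then shows that decorrelation on the window $(2L+1)J$ forces $\mathcal E=\Omega=0$. $\square$

## 4 Orthogonal Matrices from Real Curves

Generic diagonal matrices $X_1,\dots,X_K$ have an essentially unique common eigenbasis. We will ask for less: a partition of a new orthonormal basis into $K$ groups, such that $X_\nu$ is diagonal outside the rows and columns of group $\nu$. This still imposes about $K$ equations for each pair of basis vectors. The following theorem gives nontrivial solutions on an open set.

**Theorem 4.1.** *There is $K_0\ge3$ with the following property. For $K\ge K_0$ there are an integer $D\le K^{5K^2}$, open cubes $O_1,\dots,O_D\subset[-K,K]^K$ of side $K^{-10K}$, and labels $\nu(1),\dots,\nu(D)\in\{1,\dots,K\}$ such that, for every choice of points $x^{(k)}\in O_k$, some real orthogonal $D\times D$ matrix $Q$ satisfies*
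$$\sum_kQ_{ik}Q_{jk}\,x^{(k)}_\nu=0\qquad\text{whenever } i\ne j\text{ and }\nu\notin\{\nu(i),\nu(j)\},\tag{3}$$
*and*
$$Q_{ik}^2\le0.41\qquad\text{for all }i,k.\tag{4}$$

The proof occupies the rest of this section.

### 4.1 A Residue Identity

A *real curve* is a compact connected Riemann surface with an antiholomorphic involution. Its *real points* are the fixed points. A function or differential is *real* if it is compatible with the involution and complex conjugation.

For a divisor $E$, let $H(E)$ be the space of meromorphic functions $\psi$ with $\operatorname{div}\psi\ge-E$, together with zero. We use three standard facts [7]:

- The residues of a meromorphic differential sum to zero.
- The group of divisor classes of degree zero is divisible.
- If $W$ is a canonical divisor and $g$ is the genus, then $\dim H(E)-\dim H(W-E)=\deg E-g+1$ (Riemann–Roch).

**Lemma 4.2.** *Let $\omega_0$ be a real meromorphic differential on a real curve. Suppose that its only zeros and poles at real points are simple poles $y_1,\dots,y_D$ and simple zeros $q_1,\dots,q_D$, with $D\ge1$. Suppose that, in a real local coordinate $\zeta$, its leading term is a positive multiple of $d\zeta/\zeta$ at each $y_k$ and a negative multiple of $\zeta\,d\zeta$ at each $q_i$. Then there is a real orthogonal matrix $Q$ such that*
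$$\sum_kQ_{ik}Q_{jk}f(y_k)=\delta_{ij}f(q_i)\tag{5}$$
*for every meromorphic $f$ whose poles are simple and lie in $\{q_l:l\ne i,j\}$.*

*Proof.* Write $\mathbf y=\sum y_k$ and $\mathbf q=\sum q_i$. Then
$$\operatorname{div}\omega_0=\mathbf q-\mathbf y+Z+\bar Z,$$
where $Z$ is supported on non-real points. Choose a real point $y_*$ different from all $y_k$ and $q_i$. By divisibility,
$$Z-(\deg Z)y_*=2Z'+\operatorname{div}u$$
for a divisor $Z'$ and a meromorphic function $u$. Replacing $Z'$ by an equivalent divisor, we may assume that it avoids all $y_k$ and $q_i$.

Put $u^*(y)=\overline{u(\bar y)}$. The real function $uu^*$ is finite and positive at all $y_k$ and $q_i$. So $\omega=\omega_0/(uu^*)$ has leading terms of the same signs as $\omega_0$, and
$$\operatorname{div}\omega=\mathbf q-\mathbf y+2E,\qquad E=(\deg Z)y_*+Z'+\bar Z'.$$
The divisor $E$ is invariant under the involution, avoids all $y_k$ and $q_i$, and has degree $g-1$. All the spaces below have bases of real functions.

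Let $\chi\in H(E+\mathbf q-\mathbf y)$ be real. The differential $\chi^2\omega$ has at most simple poles, all at the $q_i$. Its residue at $q_i$ is negative if $\chi$ has a pole there, and zero otherwise. The residues sum to zero, so $\chi$ has no such pole. In particular,
$$H(E+\mathbf q-\mathbf y-q_i)=H(E+\mathbf q-\mathbf y).$$
Riemann–Roch with $W=\operatorname{div}\omega$ now gives
$$\dim H(E+q_i)=1+\dim H(E+\mathbf q-\mathbf y)=1+\dim H(E).$$
Hence there is a real $\psi_i\in H(E+q_i)$ with a simple pole at $q_i$. Scale it so that $\operatorname{Res}_{q_i}\psi_i^2\omega=-1$, and define
$$Q_{ik}=\big(\operatorname{Res}_{y_k}\omega\big)^{1/2}\,\psi_i(y_k).$$

Consider $f\psi_i\psi_j\omega$. The zeros of $\omega$ cancel the poles of $f$. If $i\ne j$, they also cancel the poles of $\psi_i$ and $\psi_j$ at $q_i$ and $q_j$. If $i=j$, a residue $-f(q_i)$ remains at $q_i$. The only other possible poles are the $y_k$, with residues $Q_{ik}Q_{jk}f(y_k)$. The residue theorem gives (5). Taking $f=1$ shows that $Q$ is orthogonal. $\square$

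### 4.2 Choice of the Cubes

From now on $K$ is large, and $o(1)$ denotes a quantity tending to zero as $K\to\infty$, uniformly in all other choices. Put
$$R=K^3,\qquad M=K^{4K},\qquad \varepsilon=K^{-K},\qquad \theta_j=\frac{\pi j}K,\qquad \mu_j=\frac{\pi(j+1/2)}K .$$
Embed the torus $\mathbb T$ with angles $(\theta,\varphi_1,\dots,\varphi_K)$ in $\mathbb R^{2K+2}$ by
$$(a_0,b_0)=(\cos\theta,\sin\theta),\qquad (a_\nu,b_\nu)=(\cos\varphi_\nu,\sin\varphi_\nu).$$
Polynomials and degrees refer to these $2K+2$ coordinates. Define the linear forms
$$\ell_\nu=\sin(\theta-\theta_\nu)-\varepsilon\sin\varphi_\nu,\qquad1\le\nu\le K .$$

Our indices are pairs $k=(\alpha,j)$ with $\alpha\in\{0,\dots,2M-1\}^K$ and $0\le j<2K$. There are
$$D=2K(2M)^K\le K^{5K^2}$$
of them. Let $\nu(k)\equiv j\pmod K$. Set
$$\rho_\alpha=\frac{\pi R}M\sum_{\nu=1}^K(\alpha_\nu\bmod R)\,R^{\nu-1}\in[0,\pi K^{3-K}].$$
A point $y_k\in\mathbb T$ is *admissible* for $k=(\alpha,j)$ if its angles satisfy
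$$\theta=\mu_j+\rho_\alpha,\qquad \Big|\varphi_\nu-\frac{\pi\alpha_\nu}M\Big|<\frac1{8M}\quad(1\le\nu\le K).\tag{6}$$

At an admissible point, $1/K\le|\ell_\nu|\le2$. For fixed $k$, the value of $\ell_\nu$ depends only on $\varphi_\nu$. The sine maps any interval of length $1/(4M)$ onto an interval of length at least $1/(200M^2)$. So $1/\ell_\nu$ ranges over an interval of length at least $\varepsilon/(800M^2)>K^{-10K}$.

We can therefore choose an open cube $O_k\subset[-K,K]^K$ of side $K^{-10K}$ such that every $x^{(k)}\in O_k$ has the form
$$x^{(k)}_\nu=1/\ell_\nu(y_k),\qquad 1\le \nu\le K,\tag{7}$$
for an admissible $y_k$. Fix such points for the rest of the section.

**Lemma 4.3.** *There are real polynomials $r_1,\dots,r_K$ of degree less than $M$ such that $|r_\nu|\le\frac14$ on $\mathbb T$ and $r_\nu=\sin M\varphi_\nu$ at every $y_k$.*

*Proof.* We first show that $|y_k-y_l|\ge R/M$ for $k\ne l$. Write $k=(\alpha,j)$ and $l=(\alpha',j')$. If $j\ne j'$ or $\rho_\alpha\ne\rho_{\alpha'}$, the angles $\theta$ are at circular distance at least $\pi R/M$. Otherwise $\alpha\equiv\alpha'\pmod R$ and $\alpha\neq\alpha'$. Since $R$ divides $2M$, some pair of angles $\varphi_\nu$ is then at circular distance at least $\pi R/M-1/(4M)$. In both cases the chord has length at least $R/M$.

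On $\mathbb T$, the function
$$u_k(y)=\frac{|y-y_k|^2}{4(K+1)}=\frac12-\frac{\langle y,y_k\rangle}{2(K+1)}$$
is affine and takes values in $[0,1]$. Let $T_m$ denote the Chebyshev polynomials, and put
$$u_0=\frac{R^2}{16(K+1)M^2},\qquad g_k=\frac{T_{M-1}(1+2u_0-2u_k)}{T_{M-1}(1+2u_0)} .$$
The denominator is at least
$$\tfrac12e^{(M-1)\sqrt{u_0}}\ge\tfrac12e^{K^{5/2}/5}\ge4D .$$
Hence $g_k(y_k)=1$ and $|g_k|\le1$ on $\mathbb T$. Moreover $|g_k(y)|\le1/(4D)$ when $|y-y_k|\ge R/(2M)$.

It follows that $\sum_k|g_k|\le5/4$ on $\mathbb T$. Also, the matrix $(g_k(y_l))$ is within $1/4$ of the identity in the $\ell^\infty$ operator norm. By (6), the values to be interpolated are at most $1/8$ in absolute value. The interpolating combination of the $g_k$ is thus bounded by $\frac54\cdot\frac43\cdot\frac18<\frac14$. $\square$

### 4.3 The Interpolating Curve

Let $\mathcal Z\subset\mathbb C^{2K+2}$ be defined by
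$$a_\nu^2+b_\nu^2=1\quad(0\le\nu\le K),\qquad \frac{(a_\nu+ib_\nu)^M-(a_\nu-ib_\nu)^M}{2i}=r_\nu\quad(1\le\nu\le K).\tag{8}$$
By Lemma 4.3, it contains all the $y_k$.

**Lemma 4.4.** *The real points of $\mathcal Z$ are smooth points of dimension one, with local coordinate $\theta$. They form $(2M)^K$ disjoint circles $\Gamma_\alpha$, each parametrized by $\theta\in\mathbb R/2\pi\mathbb Z$, and $y_{(\alpha,j)}\in\Gamma_\alpha$.*

*On $\Gamma_\alpha$, the form $\ell_\nu$ has exactly two zeros. They are simple and lie within $2\varepsilon$ of $\theta_\nu$ and $\theta_\nu+\pi$. Apart from these zeros on the circles, $\ell_\nu$ has no zero on the projective closure of $\mathcal Z$.*

*Proof.* A real point satisfies $\sin M\varphi_\nu=r_\nu(\theta,\varphi)$. Since $|r_\nu|\le1/4$, this means that for a unique $\alpha$,
$$\varphi_\nu=\frac{\pi\alpha_\nu}M+\frac{(-1)^{\alpha_\nu}}M\arcsin r_\nu(\theta,\varphi)\pmod{2\pi},\qquad1\le\nu\le K.\tag{9}$$

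Bernstein's inequality states that an entire function of exponential type $a$, bounded by $b$ on the real line, has derivative bounded by $ab$ there. The frequencies of the trigonometric polynomial $r_\nu$ have $\ell^1$ norm at most $M$. Applying the inequality along lines shows that $r_\nu$ is $(M/4)$-Lipschitz in $(\theta,\varphi)$ for the maximum norm. So the right side of (9) is $\frac12$-Lipschitz.

For each $\alpha$ and $\theta$, the contraction principle gives exactly one solution of (9). The Jacobian in $\varphi$ is invertible, so the solution is analytic in $\theta$ and gives a smooth point of $\mathcal Z$. It is $2\pi$-periodic and satisfies $|d\varphi_\nu/d\theta|\le1$. These solutions are the circles $\Gamma_\alpha$. Comparing (6) with (9) shows that $y_{(\alpha,j)}\in\Gamma_\alpha$.

Along $\Gamma_\alpha$, the function $\ell_\nu$ and its derivative differ from those of $\sin(\theta-\theta_\nu)$ by at most $\varepsilon$. This gives the two simple zeros, and hence $2(2M)^K$ real zeros in all.

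Now homogenize (8) and add the equation $\ell_\nu=0$. At infinity the terms $r_{\nu'}$ disappear, since their degrees are less than $M$. For each $\nu'\ge1$, the remaining equations
$$(a_{\nu'}+ib_{\nu'})(a_{\nu'}-ib_{\nu'})=0,\qquad (a_{\nu'}+ib_{\nu'})^M=(a_{\nu'}-ib_{\nu'})^M$$
force $a_{\nu'}=b_{\nu'}=0$. Then $a_0^2+b_0^2=0$ and $b_0\cos\theta_\nu-a_0\sin\theta_\nu=0$ force $a_0=b_0=0$. So there is no solution at infinity, and the projective solution set is finite.

By Bézout's theorem, it has at most $2^{K+1}M^K=2(2M)^K$ points. We have already found that many. $\square$

### 4.4 Proof of Theorem 4.1

Each real point of $\mathcal Z$ lies on exactly one irreducible component, which is a curve invariant under conjugation. Let $\Sigma$ be the disjoint union of the normalizations of the projective closures of these components. The first equations in (8) have no real solution at infinity, and the finite real points are smooth. So the real points of $\Sigma$ are exactly the circles $\Gamma_\alpha$.

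For $i=(\alpha,j)$, let $q_i$ be the zero of $\ell_{\nu(i)}$ on $\Gamma_\alpha$ near $\theta_j$. On each circle the points $q_{(\alpha,j)}$ and $y_{(\alpha,j)}$ alternate. By Lemma 4.4, the poles of $1/\ell_\nu$ on $\Sigma$ are simple, and they are exactly the $q_l$ with $\nu(l)=\nu$.

*The differential.* We claim that, for any choice of signs on the circles, there is a real polynomial $h$ whose zeros on the circles are exactly the $y_k$, are simple, and which has the signs of $\pm\cos K(\theta-\rho_\alpha)$ on $\Gamma_\alpha$. Indeed, these functions define a smooth function on the compact submanifold $\bigcup\Gamma_\alpha$ of $\mathbb R^{2K+2}$. Extend it smoothly and approximate it in $C^1$ by a polynomial. Then make a small Lagrange correction to restore the zeros $y_k$.

Put
$$\omega_0=\frac{\ell_1\cdots\ell_K}{h}\,d\theta,\qquad d\theta=a_0\,db_0-b_0\,da_0 .$$
The coefficient of $d\theta$ changes sign at each $y_k$ and each $q_i$. Choose the sign of $h$ on each circle so that this coefficient is positive on the arcs running from a point $y_k$ to the next point $q_i$. Then $\omega_0$ satisfies the hypotheses of Lemma 4.2 on each component of $\Sigma$.

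Let $Q$ be the direct sum of the resulting orthogonal matrices. Identity (5) with $f=1/\ell_\nu$, together with (7), proves (3).

*The size of the entries.* Fix an index $i$ and an integer $0\le j<K$. Consider
$$f=\frac{\prod_{0\le j'<K,\ j'\ne j}\sin(\theta-\mu_{j'})}{\prod_{\nu\ne\nu(i)}\ell_\nu}.$$
The numerator and denominator are each products of $K-1$ linear forms. By Lemma 4.4, $f$ has only simple poles, at points $q_l$ with $\nu(l)\ne\nu(i)$. Hence
$$\sum_kQ_{ik}^2f(y_k)=f(q_i).\tag{10}$$

Let $f_0(\theta)$ be the same expression with $\varepsilon=0$. The product formula for $\sin K\theta$ gives
$$f_0(\theta)=\pm\cot(K\theta)\,\frac{\sin(\theta-\theta_{\nu(i)})}{\sin(\theta-\mu_j)} .$$
This function has period $\pi$. With $b=K|\sin(\mu_j-\theta_{\nu(i)})|\ge K\sin\frac{\pi}{2K}$, we have
$$|f_0(\mu_j)|=b,\qquad |f_0(\theta_{\nu(i)})|=1/b .$$

Say that $k=(\alpha,j')$ is in class $j$ if $j'\equiv j\pmod K$. At $q_i$, and at $y_k$ for $k$ in class $j$, every factor of $f$ is within $O(K^{3-K})$ of the corresponding factor of $f_0$ at the nearby point $\theta_{j'}$ or $\mu_{j'}$. Those factors have absolute value at least $1/K$. Therefore
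$$f(q_i)=(1+o(1))f_0(\theta_{\nu(i)}),\qquad f(y_k)=(1+o(1))f_0(\mu_j)\quad\text{for }k\text{ in class }j .$$
For $k$ outside class $j$, the same comparison of denominators gives $f(y_k)=(1+o(1))f_0(\theta(y_k))$. This is $O(K^{5-K})$, because there $\cot K\theta=O(K^{4-K})$ and $1/\sin(\theta-\mu_j)=O(K)$.

Substituting in (10) and using $\sum_kQ_{ik}^2=1$, we get
$$\sum_{k\text{ in class }j}Q_{ik}^2\le\frac{1+o(1)}{b^2}+o(1)\le\frac4{\pi^2}+o(1).$$
Since $4/\pi^2<0.41$, this proves (4) for large $K$. $\square$

## 5 False Recovery: the Three-Tap Case

### 5.1 From Matrices to Filters

Fix $K\ge K_0$ and distinct real numbers $\lambda_1,\dots,\lambda_K$. Define
$$h_\nu(z)=1-2\lambda_\nu z+z^2,\qquad V=\big(T_m(\lambda_\nu)\big)_{0\le m<K,\ 1\le\nu\le K}.$$
The matrix $V$ is invertible, and
$$|\det V|\ge\prod_{\nu<\nu'}|\lambda_\nu-\lambda_{\nu'}| .$$
A source with autocorrelation $c$, filtered by $h_\nu$, has variance
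$$e_\nu(c)=(2+4\lambda_\nu^2)c(0)-8\lambda_\nu c(1)+2c(2).$$
In this section we identify $c_k$ with the vector $(c_k(0),\dots,c_k(K-1))$.

**Lemma 5.1.** *Let $c^*\in\mathbb R^K$ and $\eta>0$. Suppose that $D$ sources satisfy $c_k\in c^*+\eta VO_k$, and that for every $\nu$,*
$$0<\max_ke_\nu(c_k)\le\tfrac65\min_ke_\nu(c_k).\tag{11}$$
*Then some three-tap filter with an orthogonal first tap decorrelates these sources on the window $K-3$, and all its outputs are mixed.*

*Proof.* Write $c_k=c^*+\eta Vx^{(k)}$ and take $Q$ from Theorem 4.1. Set
$$P(z)=\operatorname{diag}\big(h_{\nu(i)}(z)\big)\,Q .$$
Its first tap is $Q$.

Let $i\ne j$ and $|m|<K$. The cross-correlation of $(Qs)_i$ and $(Qs)_j$ at shift $m$ is $\sum_kQ_{ik}Q_{jk}c_k(m)$. Orthogonality removes the term $c^*$. By (3), what remains has the form
$$R_{ij}(m)=A_{ij}\,T_m(\lambda_{\nu(i)})+B_{ij}\,T_m(\lambda_{\nu(j)}),$$
where $A_{ij},B_{ij}$ do not depend on $m$ and $T_{-m}=T_m$.

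Writing $h_\nu[a]$ for the coefficients of $h_\nu$, we have, for $|n|\le K-3$,
$$r_{ij}(n)=\sum_{a,b=0}^2h_{\nu(i)}[a]\,h_{\nu(j)}[b]\,R_{ij}(n+b-a).$$
The recurrence $T_{m+1}(\lambda)-2\lambda T_m(\lambda)+T_{m-1}(\lambda)=0$ holds for all integers $m$. So the sum over $a$ annihilates the first term of $R_{ij}$, and the sum over $b$ annihilates the second. Thus $r_{ij}(n)=0$.

Finally, by (4) and (11), the share of source $k$ in output $i$ is
$$\frac{Q_{ik}^2\,e_{\nu(i)}(c_k)}{\sum_lQ_{il}^2\,e_{\nu(i)}(c_l)}\le0.41\cdot\frac65<\frac12 .\qquad\square$$

Call a set of $D$ sources a *block* if, in some order, it satisfies the hypotheses of Lemma 5.1 for some $c^*$ and $\eta$. Given disjoint blocks, apply the lemma on each block and the identity filter on the remaining sources. The resulting $d\times d$ filter decorrelates on the window $K-3$. Its first tap is orthogonal, so its determinant is not identically zero.

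From now on we take $\lambda_\nu=\nu/K-1/2$.

### 5.2 Failure of Every Fixed Window

*Proof of Theorem 2.3(b).* Take $K=\max(N+3,K_0)$, and let $\Lambda$ be the law of $c_k$ on $\mathbb R^K$. Almost surely the empirical measures of $c_1,\dots,c_d$ converge weakly to $\Lambda$. Fix such an outcome.

For each $d$, choose a maximal family of disjoint blocks among the first $d$ sources. Let $U_d$ be the set of remaining indices. It suffices to show that $|U_d|=o(d)$.

Suppose instead that $|U_d|\ge\delta d$ along a subsequence, for some $\delta>0$. The measures $d^{-1}\sum_{k\in U_d}\delta_{c_k}$ are dominated by the empirical measures, so they are tight. A further subsequence converges weakly to a measure $\Lambda'\le\Lambda$ of mass at least $\delta$. This measure has a density. Let $X$ be the set on which that density is positive.

Each $e_\nu$ is a nonzero linear functional that is nonnegative on autocorrelation vectors. Hence it is positive $\Lambda$-almost everywhere. Choose a Lebesgue density point $c^*$ of $X$ at which all $e_\nu$ are positive.

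For small $\eta$, each of the finitely many open sets $c^*+\eta VO_k$ meets $X$ in positive Lebesgue measure, and so has positive $\Lambda'$-measure. For small $\eta$, condition (11) also holds for any points of these sets. By weak convergence, each set eventually contains at least $D$ sources indexed by $U_d$. Choosing distinct sources, one from each set, gives a block inside $U_d$. This contradicts maximality. $\square$

### 5.3 Growth of the Window

*Proof of the lower bound in Theorem 2.3(c).* Take
$$K=\Big\lfloor\frac13\sqrt{\frac{\log d}{\log\log d}}\Big\rfloor,\qquad c^*=\Big(\frac52,0,\dots,0\Big),\qquad \eta=\sigma_{K-1}K^{-3}.$$
For large $d$ we have $K\ge K_0$ and $d\ge K^{18K^2}$.

Since $|T_m(\lambda_\nu)|\le1$, every coordinate of $\eta Vx$ with $x\in O_k$ has absolute value at most $\sigma_{K-1}/K$. So the sets $c^*+\eta VO_k$ lie in the box on which $c_k$ is uniformly distributed. For large $K$, condition (11) holds for any points of these sets.

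The density on the box is at least $1$. Also $|\det V|\ge K^{-K^2}$, and $\eta\ge\sigma_1\beta^KK^{-3}\ge K^{-K}$ for large $K$. A given source therefore falls in $c^*+\eta VO_k$ with probability at least
$$\eta^K\,|\det V|\,K^{-10K^2}\ge K^{-12K^2}.$$

Choose $D$ disjoint groups of sources, each of size $\lfloor d/D\rfloor\ge K^{13K^2}$. The probability that, for some $k$, no source in group $k$ falls in $c^*+\eta VO_k$ is at most
$$K^{5K^2}\exp\big(-K^{K^2}\big)\to0 .$$
Outside this event there is a block. Then a nonsingular three-tap filter decorrelates on the window $K-3$ without separating. Hence $N_\tau(d)\ge K-2$ for every $\tau\ge3$, which gives the stated bound for large $d$. $\square$

**Remark 5.2.** The false solutions are feasible for the $d$-source, three-tap version of the optimization problem in [11, Section 3.2]. Let $A$ be any constant invertible mixing matrix, and put $B=PA^{-1}$.

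Each entry of $B$ is a constant multiple of $1$ or of some $h_\nu$. Since $|2\lambda_\nu|\le1$, no tap exceeds the first in absolute value, which is the decay constraint. The first tap of $B$ has the same singular values as $A^{-1}$. After its rows are normalized, its determinant has absolute value at least $\operatorname{cond}(A)^{-d}$, which is the determinant constraint. The objective vanishes on the window. Thus $B$ is a global minimizer, and a better optimization algorithm cannot distinguish it from the true solution by its objective value.

**Remark 5.3.** The proof of Theorem 2.3(b) works for any distinct real $\lambda_\nu$. If all $|\lambda_\nu|>1$, then $P(z)$ is invertible on the whole unit circle. The failure of a fixed window therefore persists among filters that have a stable two-sided inverse.

## References

[1] B. Afsari, "Sensitivity analysis for the problem of matrix joint diagonalization", SIAM J. Matrix Anal. Appl., 30 (2008).

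[2] A. Belouchrani, K. Abed-Meraim, J.-F. Cardoso and E. Moulines, "A blind source separation technique using second-order statistics", IEEE Trans. Signal Processing, 45 (1997).

[3] J. A. Ball and V. Vinnikov, "Zero-pole interpolation for matrix meromorphic functions on a compact Riemann surface, and a matrix Fay trisecant identity", Amer. J. Math., 121 (1999); arXiv:alg-geom/9712028.

[4] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel", IEEE Trans. Information Theory, 54 (2008).

[5] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation", arXiv:1601.01173 (2016).

[6] J. D. Fay, "Theta Functions on Riemann Surfaces", Lecture Notes in Mathematics 352, Springer, 1973.

[7] O. Forster, "Lectures on Riemann Surfaces", Springer, 1981.

[8] B. H. Gross and J. Harris, "Real algebraic curves", Ann. Sci. École Norm. Sup., 14 (1981).

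[9] C. Hanselka, "Characteristic polynomials of symmetric matrices over the univariate polynomial ring", J. Algebra, 487 (2017).

[10] W. Hoeffding, "Probability inequalities for sums of bounded random variables", J. Amer. Statist. Assoc., 58 (1963).

[11] G. Hou, "Separating Mixed Signals in a Noisy Environment Using Global Optimization", 2015.

[12] Y. Hua, S. An and Y. Xiang, "Blind identification of FIR MIMO channels by decorrelating subchannels", IEEE Trans. Signal Processing, 51 (2003).

[13] Y. Hua and J. K. Tugnait, "Blind identifiability of FIR-MIMO systems with colored input using second order statistics", IEEE Signal Processing Letters, 7 (2000).

[14] R. P. Boas, "Entire Functions", Academic Press, 1954 (Chapter 11, for the form of Bernstein's inequality used in Lemma 4.4).

[15] I. M. Krichever, "Algebraic-geometric n-orthogonal curvilinear coordinate systems and solutions of the associativity equations", Funct. Anal. Appl., 31 (1997).

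[16] U. A. Lindgren and H. Broman, "Source separation using a criterion based on second-order statistics", IEEE Trans. Signal Processing, 46 (1998).

[17] T. Ogawa and H. Matsumoto, "Identifiability in Blind Source Separation through Stabilizer Shrinkage: Unifying Non-Gaussianity and Observation Diversity", arXiv:2603.16352 (2026).

[18] L. Tong, R. Liu, V. C. Soon and Y.-F. Huang, "Indeterminacy and identifiability of blind identification", IEEE Trans. Circuits and Systems, 38 (1991).

[19] S. Van Gerven and D. Van Compernolle, "Signal separation by symmetric adaptive decorrelation: stability, convergence, and uniqueness", IEEE Trans. Signal Processing, 43 (1995).

[20] E. Weinstein, M. Feder and A. V. Oppenheim, "Multi-channel signal separation by decorrelation", IEEE Trans. Speech and Audio Processing, 1 (1993).
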